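# On the Price of Soft DAG Constraints for Learning Linear DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

GOLEM learns a linear directed acyclic graph (DAG) by maximizing the likelihood over all directed graphs, with acyclicity imposed only through a penalty. We ask how strong that penalty must be as the number of nodes $d$ grows. For every covariance matrix and every ordering of the variables, one feedback edge of weight $\varepsilon$ brings the equal-variance likelihood within $\log(1/\varepsilon)$ of a perfect fit, up to a term that depends only on the condition number. We prove a matching lower bound. We then give correctly specified models of bounded degree on which the global minimizer of GOLEM misses almost all edges until the penalty coefficient reaches $d^{\Theta(d)}$. On the same data, least squares with a constant penalty coefficient recovers the graph exactly. Any Lipschitz DAG penalty needs an exponentially large coefficient on these models. By contrast, a spectral penalty with a coefficient linear in $d$ is equivalent to the hard constraint.

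## 1 Introduction

Continuous optimization has become a standard way to learn DAGs from data. NOTEARS [20] minimizes least squares subject to a smooth equality that holds exactly on DAGs. Ng, Ghassami and Zhang [13] argued that this hard constraint is unnecessary once least squares is replaced by the likelihood of a possibly cyclic model, which has an extra log-determinant (LogDet) term. Their method, GOLEM, uses one fixed penalty coefficient on graphs of up to 3200 nodes. Their theory keeps the graph fixed and lets the sample size grow.

Later work has identified several limitations.

- Smooth penalties generally reach exact acyclicity only as their coefficient diverges [15, 18], and they are numerically insensitive to long cycles [1, 12, 19]. These results leave open whether a long cycle can fit data generated by a DAG well enough to change the thresholded estimate.
- With unequal noise variances, GOLEM is prone to poor local solutions [14], and its $\ell_1$ penalty can select the wrong DAG [9]. The second failure also occurs under a hard constraint. Jin et al. [9] compare soft and hard constraints empirically.
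- Recent guarantees for global minimizers [4, 5] assume that acyclicity holds exactly.

In this work, we ask *whether the soft constraint approximates the hard one uniformly in the number of nodes*. We study the equal-variance likelihood, for which the hard constraint identifies the true DAG [16]. We obtain the following results.

- We determine, up to an additive term independent of $d$, how well each ordering fits when edges of total size $\varepsilon$ may point backwards. Its loss is the hard-constrained loss truncated at $\log(1/\varepsilon)$.
- On an explicit family of DAGs, the penalty coefficient needed for structure recovery is $d^{\Theta(d)}$ with the LogDet term and $O(1)$ without it. To our knowledge, this is the first proven high-dimensional separation between soft and hard DAG constraints.
- The failure extends to all Lipschitz DAG penalties with subexponential coefficients. It can also occur when the $\ell_1$ penalty is replaced by the number of edges.
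- A penalty based on the spectral radius is exact with a coefficient linear in $d$.

Section 2 fixes notation. Section 3 studies a single feedback edge, Section 4 derives the consequences for structure learning, and Section 5 gives the exact penalty. Proofs are in the appendices.

## 2 Background

### 2.1 Linear Models and Orderings

A linear model is $X=B^\top X+N$, where $B\in\mathbb R^{d\times d}$ has zero diagonal and $B_{ij}$ is the weight of $i\to j$. We write $W=I-B$ and call $X_j-B_j^\top X$ the $j$th residual, where $B_j$ is column $j$. The norm $\|\cdot\|$ is spectral, $\|\cdot\|_1$ is entrywise, and $\|\cdot\|_0$ counts nonzero entries.

Let $\Sigma\succ0$ be a population or sample covariance matrix, and let $X\sim\mathcal N(0,\Sigma)$. Denote the extreme eigenvalues of $\Sigma$ by $\mu_-\le\mu_+$, and put $\kappa=\mu_+/\mu_-$.

Given an ordering $\pi$, relabel the variables so that it reads $1,\dots,d$, and put
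$$v_j=\operatorname{Var}(X_j\mid X_1,\dots,X_{j-1})\in[\mu_-,\mu_+],\qquad v_{\max}=\max_j v_j .$$
Let $L$ be the upper triangular matrix with $LL^\top=\Sigma^{-1}$ and $L_{jj}=v_j^{-1/2}$. The innovations $\xi=L^\top X$ are orthonormal.

### 2.2 The GOLEM Method

Let $s(B)=\operatorname{tr}(W^\top\Sigma W)/d$ be the mean residual variance. Up to a constant, the likelihood-EV objective of [13] is
$$D(B)=\frac d2\log s(B)-\log|\det W|-\frac12\log\det\Sigma .$$
Put $\phi(x)=(x^2-1)/2-\log x\ge0$. In terms of singular values,
$$D(B)=\min_{c>0}\sum_{i=1}^d\phi\big(\sigma_i(\Sigma^{1/2}W)/\sqrt c\big),\tag{1}$$
and the minimum is attained at $c=s(B)$. Thus $D\ge0$, and $D=0$ means a perfect fit. GOLEM-EV minimizes
$$D(B)+\lambda_1\|B\|_1+\lambda_2h(B),\qquad h(B)=\operatorname{tr}e^{B\circ B}-d,\tag{2}$$
with defaults $\lambda_1=0.02$ and $\lambda_2=5$. The hard constraint is the case $\lambda_2=\infty$, with $\infty\cdot0=0$.

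The estimated graph is obtained by deleting entries below $0.3$ in absolute value, and then further edges if cycles remain. Its true positive rate (TPR) is the fraction of true edges it contains.

## 3 Role of a Single Feedback Edge

The LogDet term vanishes on DAGs [13, Lemma 1]. We show that it can be of order $d$ at an exponentially small distance from a DAG.

### 3.1 General Covariance Matrices

For an ordering $\pi$, let $B^{\leftarrow}$ consist of the entries of $B$ that point backwards. Define
$$\Delta_\varepsilon(\pi)=\inf\{D(B):\|B^{\leftarrow}\|_F\le\varepsilon\}.$$
Under the hard constraint,
$$\Delta_0(\pi)=\frac d2\log\frac{d^{-1}\sum_jv_j}{(\prod_jv_j)^{1/d}} .$$
This is the evidence that the equal-variance assumption provides against $\pi$. It can grow linearly in $d$.

**Theorem 1.** *For every $d\ge2$, every $\Sigma\succ0$, every ordering $\pi$ and every $\varepsilon\in(0,1]$,*
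$$\Big|\Delta_\varepsilon(\pi)-\min\big\{\Delta_0(\pi),\ \log(1/\varepsilon)\big\}\Big|\le\tfrac12\log\kappa+1.2 .$$

The upper bound needs only one backward edge, from the last variable to the first.

**Lemma 1.** *Let $c\ge2v_{\max}$ and $\varepsilon\in(0,1]$. There is a matrix $B$ whose only backward entry is $B_{d1}=\pm\varepsilon$ and whose residuals $2,\dots,d$ are uncorrelated with variance $c$. It satisfies*
$$D(B)\le\log\frac1\varepsilon+\frac12\log\frac{2c}{v_d}+\frac{\mu_+}c-\frac12,\qquad\|W\|^2\le\frac{c+2\mu_+}{\mu_-}.$$
*If $c=4v_{\max}$, then also $\|B\|_1\le5\sqrt{v_{\max}}\,\|L\|_1$.*

In any ordering, therefore, a DAG can make all residuals but one uncorrelated and of equal variance. The misfit is moved into a single small singular value. The feedback edge lifts that singular value to order $\varepsilon$, and the likelihood charges only its logarithm.

The construction uses lossless (all-pass) filtering [6], and it equalizes a diagonal by plane rotations as in the geometric mean decomposition [8]. The sensitivity of triangular matrices to a corner entry is classical in the theory of pseudospectra [17].

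**Corollary 1.** *For every ordering and every finite $\lambda_2\geq 0$, some $B$ has a thresholded graph consistent with that ordering and satisfies*
$$D(B)+\lambda_2h(B)\le\tfrac12\log(1+\lambda_2)+4\kappa .$$

### 3.2 Connection with the Least Squares Objective

Least squares has no such instability. By the triangle inequality and $s(B)\ge\mu_-$, deleting $B^{\leftarrow}$ increases $\frac d2\log s(B)$ by at most $\sqrt{\kappa d}\,\varepsilon$. A gap of order $d$ thus survives any constant tolerance under least squares. Under the likelihood it survives only when $\varepsilon\le e^{-\Omega(d)}$.

**The bivariate example.** Take 1600 independent copies of the model $X_1\to X_2$ of [13], with weight $1.5$ and unit noise. Then $d=3200$ and $\kappa=16$. An ordering that reverses every edge has $\Delta_0>921$. By Lemma 1, one edge of weight $10^{-8}$ reduces its loss to less than $21$.

**Unequal variances.** GOLEM-EV is also applied to data with unequal noise variances [13]. Take 100 independent variables, fifty of variance 1 and fifty of variance 16, and set $\lambda_1=0.02$. The best DAG is empty, and its score (2) exceeds $37.6$.

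Now join the first fifty variables in a path with weights $\sqrt{15}$, and close the path with an edge of weight $-10^{-10}$. Then $s(B)\le16$ and $\det W=1+10^{-10}15^{24.5}$, so $D(B)<26.1$. Moreover $\lambda_1\|B\|_1<3.8$ and $h(B)<10^{-25}$. This spurious graph beats every DAG for all $\lambda_2\le10^{25}$.

## 4 Soft and Hard Constraints in High Dimension

Theorem 1 leaves open whether the sparsity penalty restores consistency when the model is correct. We show that it need not.

### 4.1 With the $\ell_1$ Penalty

The weights and noise below are those of the simulations in [13]. The scores use $\hat\Sigma=\frac1n\sum_i x^{(i)}x^{(i)\top}$, computed from $n$ independent samples.

**Theorem 2.** *For every $\eta\in(0,1)$ there are a bipartite DAG $H$ and constants $\gamma,C,\lambda^*>0$ with the following property. Let the ground truth be a disjoint union of copies of $H$ with $d\ge C$ nodes, arbitrary weights in $[-2,-0.5]\cup[0.5,2]$, and standard Gaussian noise. Let $n\ge d^4$. With probability at least $1-2e^{-d/2}$, the following hold for all $\lambda_1$ with $\max\{d/n,e^{-\gamma d}\}\le\lambda_1\le\lambda^*$.*

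*(a) Every global minimizer of (2) has TPR at most $\eta$ whenever*
$$\lambda_2\le\exp\Big\{\gamma d\Big(1+\frac{\log d}{\log(1/\lambda_1)}\Big)\Big\}.$$

*(b) If $d^{6d}\le\lambda_2\le\infty$, every global minimizer of (2) yields exactly the true graph.*

*(c) If the LogDet term is deleted from (2) and $\lambda_2\ge C$, every global minimizer yields exactly the true graph.*

*(d) Let $\lambda_1\ge C/d$, and replace $\lambda_2h$ by any function $R\ge0$. Suppose $R(B)\le\lambda_1d$ whenever $\|B\|\le C$ and deleting one edge of weight $\pm e^{-\lambda_1d}$ makes $B$ a DAG. Then every global minimizer has TPR at most $\eta$.*

For fixed $\lambda_1$, parts (a) and (b) place the required coefficient at $d^{\Theta(d)}$. For $\lambda_1=\sqrt{(\log d)/n}$ and any $\lambda_2\le e^{\gamma d}$, GOLEM fails throughout the range $d^4\le n\le e^{\gamma d}$, while the hard constraint succeeds throughout.

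Part (c) reverses the comparison drawn in [13]. On these models least squares tolerates a soft constraint, and the likelihood does not.

Part (d) shows that the factorial weights in $h$ are not the only obstacle. It covers every penalty that vanishes on DAGs and has Lipschitz constant at most $e^{\lambda_1d}$ on $\{\|B\|\le C+1\}$. An example is $e^{\lambda_1d}$ times the distance to the nearest DAG.

Part (a) rests on a circular version of Lemma 1, which makes both the loss and $h$ negligible.

**Lemma 2.** *Suppose $L_{ij}=0$ for $j-i\ge m$. Let $r$ be an integer with $2\le r\le d-m$, and let $c=4v_{\max}$. There is a matrix $B$ such that*

*(i) all singular values of $\Sigma^{1/2}W/\sqrt c$ are within $2^{1-r}$ of $1$;*

*(ii) $\|B\|_1\le5\sqrt{v_{\max}}\,\|L\|_1$ and $\|B\|_0\le(r+1)\|L\|_0$;*

*(iii) $h(B)\le d\exp\Big(256\kappa m\sqrt d-\dfrac{d\log2}m-\dfrac{d\log d}{2(m+r)}\Big)$.*

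Any ordering with a banded factor $L$ can therefore compete with the truth on sparsity alone. We choose $H$ so that a reversed ordering wins.

### 4.2 With the Number of Edges

Counting edges, exactly or approximately, is the usual remedy for the bias of $\ell_1$ [4, 9]. It does not remove the separation.

**Proposition 1.** *For every $\eta\in(0,1)$ there are a DAG $H$ with fixed weights $\pm1$ and constants $\gamma,C,\lambda_1>0$ such that parts (a)–(c) of Theorem 2 hold for copies of $H$ and this $\lambda_1$, with $\|B\|_0$ in place of $\|B\|_1$.*

Unlike Theorem 2, this example uses cancellations among the weights. Equal-variance identifiability allows such cancellations [16].

## 5 An Exact Soft Constraint

By Theorem 2(d), a successful penalty must react to exponentially small edges. Let $\rho$ denote the spectral radius, and put
$$g(B)=\rho(B\circ B)^{1/2}.$$
Closing a unit-weight path on $d$ nodes with an edge of weight $\varepsilon$ gives $g=\varepsilon^{1/d}$. The spectral radius was introduced as an acyclicity constraint for speed [10] and advocated for numerical stability [12]. It also yields a robust form of the identity $\det W=1$ for DAGs.

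**Lemma 3.** *Let $B$ have zero diagonal, and write $g=g(B)$.*

*(i) $\log|\det W|\le\frac d2\log(1+g^2)$.*

*(ii) $B$ can be made a DAG by deleting, in each column, entries of total Euclidean norm at most $g$.*

*(iii) If $h(B)\le1$, then $g^2\le d^2h(B)^{1/d}$.*

**Theorem 3.** *Let $\Sigma\succ0$, and let $P$ be any real-valued penalty that does not increase when entries are set to zero. If $\lambda_2>(\sqrt\kappa+\frac12)d$, then the global minimizers of $D+P+\lambda_2g$ are exactly the minimizers of $D+P$ over DAGs. The same holds with $D$ replaced by the likelihood-NV objective $\frac12\sum_j\log(W^\top\Sigma W)_{jj}-\log|\det W|$.*

No model assumption is needed. When $\hat\Sigma$ is nonsingular, guarantees for the hard-constrained estimator transfer unchanged to this unconstrained one.

## 6 Conclusion

The equal-variance likelihood can separate orderings by an amount proportional to $d$, but a tolerance $\varepsilon$ on acyclicity caps the separation at about $\log(1/\varepsilon)$. As a result, the soft constraint of GOLEM can require a coefficient of size $d^{\Theta(d)}$, whereas a spectral penalty requires only a linear one.

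These results do not contradict the fixed-dimension theory of [13]. They concern global minimizers, and gradient descent started at zero may never reach the matrices we construct. Theorems 1 and 3 hold for every positive definite covariance matrix. Theorem 2 is a worst-case result whose graph $H$ is fixed but very large, so it makes no prediction about standard benchmarks. Whether the separation occurs on sparse random graphs, and how best to optimize the non-Lipschitz penalty $g$, remain open.

# Appendices

We use the following bounds, valid for $u\ge-\frac12$:
$$-\log(1+u)\le-u+u^2,\qquad\phi(1+u)\le\tfrac32u^2.\tag{3}$$

## A Proofs of Lemma 1, Theorem 1 and Corollary 1

### Proof of Lemma 1

Put $a_j=\sqrt{v_j/c}$ and $b_j=\sqrt{1-a_j^2}$, except that the sign of $b_d$ is chosen below. Start from $S_1=\xi_1$, and for $j=2,\dots,d$ set
$$Y_j=a_j\xi_j+b_jS_{j-1},\qquad S_j=-b_j\xi_j+a_jS_{j-1}.\tag{4}$$
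Each step is a rotation, so $Y_2,\dots,Y_d,S_d$ are orthonormal.

The variable $S_{j-1}$ lies in the span of $X_1,\dots,X_{j-1}$, and $\sqrt c\,a_jL_{jj}=1$. Hence $\sqrt c\,Y_j$ equals $X_j$ minus a combination of earlier variables. This defines columns $2,\dots,d$ of $B$. The first residual is $Z=X_1-B_{d1}X_d$, and $\operatorname{Var}Z\le2\mu_+$.

We have
$$\operatorname{Cov}(X_d,S_d)=-b_d\sqrt{v_d}+a_d\operatorname{Cov}(X_d,S_{d-1}),$$
with $b_d^2\ge\frac12$. Choose the sign of $b_d$ so that the two terms do not cancel. Then choose the sign of $B_{d1}$ in the same way, to obtain
$$|\operatorname{Cov}(Z,S_d)|\ge\varepsilon\sqrt{v_d/2}.$$

The residual covariance $W^\top\Sigma W$ has trace $(d-1)c+\operatorname{Var}Z$ and determinant $c^{d-1}\operatorname{Cov}(Z,S_d)^2$. By (1),
$$D(B)\le\frac12\Big(\frac{\operatorname{Var}Z}c-1\Big)-\frac12\log\frac{\operatorname{Cov}(Z,S_d)^2}c ,$$
which gives the first bound. Splitting off the first column gives $\|\Sigma^{1/2}W\|^2\le2\mu_++c$, and hence the second.

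Finally, let $c=4v_{\max}$, so that $a_j\le\frac12$. Write $Y_j=\sum_iQ_{ij}\xi_i$. By (4), $|Q_{jj}|\le\frac12$ and $|Q_{j-t,j}|\le2^{1-t}$ for $t\ge1$. Every row of $Q$ therefore has $\ell_1$ norm at most $\frac52$. Columns $2,\dots,d$ of $W$ form the matrix $\sqrt c\,LQ$, so
$$\|B\|_1\le\varepsilon+\tfrac52\sqrt c\,\|L\|_1-(d-1)\le5\sqrt{v_{\max}}\,\|L\|_1.\qquad\square$$

### Proof of Theorem 1

Clearly $\Delta_\varepsilon\le\Delta_0$. Lemma 1 with $c=2\mu_+$ gives $\Delta_\varepsilon\le\log(2\sqrt\kappa/\varepsilon)$. This proves the upper bound.

For the lower bound, let $\|B^{\leftarrow}\|_F\le\varepsilon$, and write $D=D(B)$ and $T=B-B^{\leftarrow}$. Since $\log2+\frac12<1.2$, we may assume
$$D\le\log(1/\varepsilon)-\tfrac12\log\kappa-\log2-\tfrac12 .$$
With $\nu=e^{-D-1/2}\le1$, this reads $\sqrt\kappa\,\varepsilon\le\nu/2$. It suffices to show that $D(T)\le D+1$.

Let $x_i$ be the ordered singular values of $\Sigma^{1/2}W/\sqrt{s(B)}$, and let $x_i+z_i$ be those of $\Sigma^{1/2}(I-T)/\sqrt{s(B)}$. Mirsky's inequality [11] bounds the Euclidean distance between two ordered vectors of singular values by the Frobenius distance between the matrices. As $s(B)\ge\mu_-$, it gives
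$$\|z\|_2\le\sqrt\kappa\,\varepsilon\le\nu/2 .$$
Also $\sum_i\phi(x_i)=D$ and $\phi(x)\ge-\frac12-\log x$, so $x_i\ge\nu$. Thus $|z_i/x_i|\le\frac12$, and (3) gives
$$\phi(x_i+z_i)-\phi(x_i)\le(x_i-x_i^{-1})z_i+z_i^2/2+z_i^2/\nu^2.\tag{5}$$

The function $(e^w-1-w)/w^2=\int_0^1(1-t)e^{tw}\,dt$ is increasing and equals $1/e$ at $w=-1$. Taking $w=x^2-1$ gives
$$(x-x^{-1})^2=\frac{w^2}{x^2}\le e\,\frac{e^w-1-w}{x^2}=e\big(e^{2\phi(x)}-1\big).$$
Since $t\mapsto e^t-1$ is superadditive on $[0,\infty)$,
$$\sum_i(x_i-x_i^{-1})^2\le e^{2D+1}=\nu^{-2}.$$
Sum (5), and apply Cauchy–Schwarz and (1). This gives
$$\Delta_0(\pi)\le D(T)\le D+\tfrac12+\tfrac18+\tfrac14.\qquad\square$$

### Proof of Corollary 1

Take $B$ from Lemma 1 with $c=2\mu_+$, and let $T=B-B^{\leftarrow}$. For $0\le t\le\varepsilon^2$, the nonnegative matrix $A_t=T\circ T+t\,e_de_1^\top$ has row sums at most $\|W\|^2\le4\kappa$. Therefore
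$$h(B)=\int_0^{\varepsilon^2}(e^{A_t})_{1d}\,dt\le\varepsilon^2e^{4\kappa}.$$
Choose $\varepsilon=e^{-2\kappa}(1+\lambda_2)^{-1/2}$. This is less than $0.3$, so thresholding removes the feedback edge. Moreover
$$D(B)+\lambda_2h(B)\le\tfrac12\log(1+\lambda_2)+2\kappa+\log(2\sqrt\kappa)+1\le\tfrac12\log(1+\lambda_2)+4\kappa.\qquad\square$$

## B Proof of Lemma 2

Put $a_j=\sqrt{v_j/c}\le\frac12$ and $b_j=\sqrt{1-a_j^2}$, with indices modulo $d$. For a vector $\xi\in\mathbb R^d$, the recursion (4), imposed now for every $j$ modulo $d$, has the periodic solution
$$S_{j-1}=-\sum_{t\ge1}a_{j-1}\cdots a_{j-t+1}\,b_{j-t}\,\xi_{j-t}.$$
Summing the identity $Y_j^2+S_j^2=\xi_j^2+S_{j-1}^2$ over $j$ gives $\|Y\|_2=\|\xi\|_2$. Hence $Y=Q^\top\xi$ with $Q$ orthogonal.

We can write $Q=\sum_{t\ge0}Q_t$ with $Q_0=\operatorname{diag}(a_j)$. For $t\geq1$, the matrix $Q_t$ is supported on the positions $(j-t,j)$ and has entries at most $2^{1-t}$ in absolute value. Define
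$$W=\sqrt c\,L\sum_{t=0}^rQ_t .$$
Each term of this product advances the index by at most $m-1+r<d$. Therefore $W_{jj}=\sqrt c\,L_{jj}a_j=1$, and $B=I-W$ has zero diagonal.

The matrix $\Sigma^{1/2}L$ is orthogonal and $\sum_{t>r}\|Q_t\|\le2^{1-r}$, which proves (i). Each row of $\sum_{t\le r}Q_t$ has at most $r+1$ nonzero entries and $\ell_1$ norm at most $\frac52$, which proves (ii).

For (iii), give the edge $i\to j$ the length $\ell_{ij}=(j-i)\bmod d$. Every edge of $B$ has length less than $m+r$. A row of $L$ has at most $m$ nonzero entries and Euclidean norm at most $\mu_-^{-1/2}$, so
$$\sum_j|B_{ij}|\,2^{\ell_{ij}/(2m)}\le2\sqrt{\kappa m}\cdot\sqrt2\cdot\Big(\frac12+\sum_{t\ge1}2^{1-t/2}\Big)\le16\sqrt{\kappa m}.$$
The matrix with entries $B_{ij}^22^{\ell_{ij}/m}$ thus has row sums at most $K=256\kappa m$.

The total length of a closed walk is a positive multiple of $d$. Consequently $\operatorname{tr}[(B\circ B)^l]\le d\,2^{-d/m}K^l$ for $l\ge1$, and this trace vanishes for $1\le l<l_0=d/(m+r)$. It follows that
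$$h(B)\le d\,2^{-d/m}\sum_{l\ge l_0}\frac{K^l}{l!}\le d\,2^{-d/m}\,d^{-l_0/2}\,e^{K\sqrt d}.\qquad\square$$

## C Proofs of Lemma 3 and Theorem 3

### Proof of Lemma 3

Let $A=B\circ B$ and $t>g^2$. The vector $u^\top=\mathbf 1^\top(tI-A)^{-1}$ is positive by the Neumann series, and it satisfies
$$\sum_iu_iB_{ij}^2\le t\,u_j\quad\text{for every }j.$$

The matrix with entries $W_{ij}\sqrt{u_i/u_j}$ is similar to $W$, and its squared column norms are at most $1+t$. Hadamard's inequality gives $|\det W|\le(1+t)^{d/2}$.

Deleting all entries with $u_i\ge u_j$ leaves a DAG. The deleted entries in each column have squared norm at most $t$. There are finitely many deletion patterns, so letting $t\downarrow g^2$ proves (i) and (ii).

For (iii), assume $g>0$, and take a Perron vector $x\ge0$ with $Ax=g^2x$. Every $i$ with $x_i>0$ has a successor $j$ with $A_{ij}x_j\ge g^2x_i/d$. Following successors produces a cycle with $l\le d$ edges whose $A$-weight is at least $(g^2/d)^l$. Hence
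$$h(B)\ge(g^2/d)^l/l!\ge(g^2/d^2)^l .$$
Since $h(B)\le1$, we have $h(B)^{1/l}\le h(B)^{1/d}$, and (iii) follows. $\square$

### Proof of Theorem 3

Let $T$ be the DAG from Lemma 3(ii). Every residual of $B$ has standard deviation at least $\sqrt{\mu_-}$, and passing to $T$ increases it by at most $\sqrt{\mu_+}\,g$. Each residual variance therefore grows by a factor of at most $(1+\sqrt\kappa\,g)^2$. By Lemma 3(i) and $\log(1+g^2)\le g$,
$$D(T)\le D(B)+d\log(1+\sqrt\kappa\,g)+\tfrac d2\log(1+g^2)\le D(B)+(\sqrt\kappa+\tfrac12)\,d\,g.\tag{6}$$
The same bound holds for likelihood-NV.

Since $P(T)\le P(B)$, every cyclic $B$ has a strictly larger penalized score than some DAG. On DAGs the two scores agree. $\square$

## D Proofs of Theorem 2 and Proposition 1

Let the ground truth $B_0$ consist of $k$ copies of a DAG $H$ with $m$ nodes, so that $d=km$. Let $P$ be $\|\cdot\|_1$ or $\|\cdot\|_0$. Each copy contributes at most $m^2$ to $P(B_0)$.

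From now on, $\Sigma$, $s$ and $D$ are population quantities, and hats denote their sample versions. Let $\kappa$ be an upper bound on the condition number that depends only on $H$. Since $\det\Sigma=1$, all eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Set
$$\gamma=\frac1{4m},\qquad\zeta=\frac1{1600\kappa},\qquad\lambda^*=\frac{\zeta}{m^2}.$$
The constant $C$ is taken large enough in terms of $m$ and $\kappa$.

With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ [3, Theorem II.13]. Taking $t=\sqrt d$, we work on the event
$$(1-\delta)^2\Sigma\preceq\hat\Sigma\preceq(1+\delta)^2\Sigma,\qquad\delta=2\sqrt{d/n}\le2d^{-3/2}.\tag{7}$$
On this event, for all $B$ (with $W$ invertible in the second bound),
$$\tfrac d2\,|\log\hat s(B)-\log s(B)|\le4d^{-1/2},\qquad|\hat D(B)-D(B)|\le8d^{-1/2}.\tag{8}$$

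### D.1 Recovery

For the node set $V$ of one copy, put
$$e_V(B)=\sum_{j\in V}\big[\operatorname{Var}(X_j-B_j^\top X)-1\big].$$
The next lemma is the variance-gap argument of [2, 7].

**Lemma 4.** *If $B_{VV}$ is a DAG and $e_V(B)\le1/(100\kappa)$, then the columns of $B$ indexed by $V$ are entrywise within $0.1$ of those of $B_0$.*

*Proof.* Order $V$ consistently with $B_{VV}$, and let $v_j$ be the corresponding conditional variances. Their product is $\det\Sigma_{VV}=1$. Variables outside $V$ are independent of those in $V$, so
$$e_V(B)\ge\sum_{j\in V}(v_j-1)=\sum_{j\in V}(v_j-1-\log v_j).$$

Suppose that the ordering is not topological for $B_0$. Let $j$ be the first node with a true parent that does not precede it. The predecessors of $j$ form an ancestral set, so they span the same space as their noise terms. Among the parents of $j$ outside that set, let $i$ be the last in a true topological order. The edge $i\to j$ is then the only directed path from $i$ to $j$. Thus $v_j\ge1+(B_0)_{ij}^2\ge\frac54$, which gives $e_V(B)>0.02$, a contradiction.

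The ordering is therefore topological, and $N_j$ is independent of every variable used in column $j$ of $B$ or $B_0$. Hence $e_V(B)\ge\kappa^{-1}\sum_{j\in V}\|(B-B_0)_j\|_2^2$. $\square$

**Lemma 5.** *Let $F=\frac d2\log s+\lambda_1P+\lambda_2h$, with $0\le\lambda_1\le\lambda^*$ and $C\le\lambda_2\le\infty$. If $F(B)\le\inf F+\zeta$, then $B$ is entrywise within $0.15$ of $B_0$.*

*Proof.* Comparison with $B_0$ gives $\frac d2\log s(B)\le2k\zeta$. Thus $1/\kappa\le s(B)\le2$.

Fix a copy $V$, and let $B'$ be $B$ with its columns in $V$ replaced by the true ones. No edge of $B'$ enters $V$ from outside, and $B'_{VV}$ is a DAG. Counting closed walks gives $h(B')\le h(B)-h(B_{VV})$. We also have
$$\lambda_1P(B')\le\lambda_1P(B)+\zeta,\qquad s(B')=s(B)-e_V(B)/d .$$
Using $F(B')\ge F(B)-\zeta$ and $\log(1+u)\le u$, we obtain
$$\frac{e_V(B)}{2s(B)}+\lambda_2h(B_{VV})\le2\zeta .$$
Hence $e_V(B)\le1/(200\kappa)$. Since $e_V(B)\ge-m$, we also get $h(B_{VV})\le\kappa m/C$.

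By Lemma 3(iii) in dimension $m$, the quantity $g_V=g(B_{VV})$ is arbitrarily small when $C$ is large. Let $B''$ be obtained from $B$ by applying Lemma 3(ii) to the block $B_{VV}$. Then
$$\sqrt{m+e_V(B'')}\le\sqrt{m+e_V(B)}+\sqrt{\kappa m}\,g_V .$$
For $C$ large enough, $e_V(B'')\le1/(100\kappa)$ and $g_V\le0.05$. Lemma 4 applied to $B''$ finishes the proof. $\square$

**Proof of parts (b) and (c).** Thresholding at $0.3$ is exact whenever every entry has error below $0.2$.

By (8), a minimizer in (c) minimizes $F$ up to an error $8d^{-1/2}\le\zeta$, so Lemma 5 applies. This also proves (b) for $\lambda_2=\infty$, because the LogDet term vanishes on DAGs.

Now let $d^{6d}\le\lambda_2<\infty$, and let $\hat B$ be a global minimizer. By (7), $\hat\Sigma$ has condition number at most $2\kappa$. Comparison with $B=0$ gives
$$\lambda_2h(\hat B)\le\hat D(0)\le\tfrac d2\log(2\kappa)\le d^d .$$
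Thus $h(\hat B)\le d^{-5d}$, and Lemma 3(iii) gives $g(\hat B)\le d^{-3/2}$.

Let $T$ be the DAG obtained from $\hat B$ by Lemma 3(ii). By (6), applied to $\hat\Sigma$, it minimizes $\hat D+\lambda_1P$ over DAGs up to an error $(\sqrt{2\kappa}+\frac12)d^{-1/2}$. By (8) and Lemma 5 with $\lambda_2=\infty$, it is entrywise within $0.15$ of $B_0$. So $\hat B$ is within $0.15+d^{-3/2}<0.2$ of $B_0$. $\square$

### D.2 An Upper Bound on the Size of a Minimizer

Fix any ordering that lists the copies one after another. Its factor $L$ is block diagonal, with blocks of size $m$.

**Under the hypothesis of (a).** Let $B^\dagger$ be the matrix from Lemma 2 with $r=\lceil\log_4(1/\lambda_1)\rceil$. The range of $\lambda_1$ gives
$$6\le r\le\log(1/\lambda_1)\le\gamma d\le d-m,\qquad m+r\le2m\log(1/\lambda_1).$$
For large $d$, Lemma 2(iii) yields
$$h(B^\dagger)\le d\exp\Big(-2\gamma d-\frac{\gamma d\log d}{\log(1/\lambda_1)}\Big).$$
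Hence $\lambda_2h(B^\dagger)\le de^{-\gamma d}\le\lambda_1d$.

By Lemma 2(i) and (7), the singular values of $\hat\Sigma^{1/2}(I-B^\dagger)/\sqrt c$ are within $\delta+2^{2-r}\le\frac12$ of $1$. By (1) and (3),
$$\hat D(B^\dagger)\le\tfrac32d\,(\delta+2^{2-r})^2\le12d^2/n+48d\,4^{-r}\le60\lambda_1d .$$
Since $\hat D$ and $h$ are nonnegative, every global minimizer satisfies
$$P(\hat B)\le P(B^\dagger)+61d.\tag{9}$$

**Under the hypothesis of (d).** Take $B^\dagger$ from Lemma 1, with $c=4v_{\max}$ and $\varepsilon=e^{-\lambda_1d}$. Then $\|B^\dagger\|\le1+\sqrt{6\kappa}\le C$, so $R(B^\dagger)\le\lambda_1d$. By (8) and $\lambda_1d\ge C$,
$$\hat D(B^\dagger)\le\lambda_1d+\tfrac12\log(8\kappa)+\tfrac\kappa4+8d^{-1/2}\le2\lambda_1d .$$
Thus (9) holds again.

In both cases, $\|B^\dagger\|_1\le5\sqrt{v_{\max}}\,\|L\|_1$.

### D.3 Proof of Theorem 2(a) and (d)

Let $H$ have $p$ sources. Give each source $p$ private children, and add $p^2$ children common to all sources. Then $m=p+2p^2\le3p^2$, and $H$ has more than $p^3$ edges. Within each copy, list the private children first, then the common children, and the sources last.

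*Conditional variances.* Sources have $v_j\le1$, and private children have $v_j\le5$. Given the private children, the sources are independent, each with variance at most $1/(1+p/4)\le4/p$. A common child therefore has $v_j\le1+p\cdot4\cdot4/p=17$. So $v_{\max}\le17$.

*The factor $L$.* Consider one copy, with source-to-child weight matrix $G$. Since $LL^\top=(I-B_0)(I-B_0)^\top$, the row of $L$ belonging to a child has norm $1$. The row belonging to a source has norm at most $\sqrt{1+4(p+p^2)}\le3p$.

The sources come last, so each of their rows has at most $p$ nonzero entries. Together these rows contribute at most $3p^{5/2}$ to $\|L\|_1$.

The row of a child $j$ has diagonal entry $v_j^{-1/2}$. Its $\ell_1$ norm is therefore at most
$$1+\sqrt{m(1-1/v_j)}\le1+\sqrt{m\log v_j}.$$
The children come first, so Hadamard's inequality gives
$$\sum_{\text{children}}\log v_j=\log\det(I+G^\top G)=\log\det(I+GG^\top)\le2p\log(3p).$$
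By Cauchy–Schwarz, their rows contribute at most $m+m\sqrt{2p\log(3p)}$.

Combining these bounds with (9), we get
$$\|\hat B\|_1\le A\,k\,p^{5/2}\sqrt{\log(3p)}$$
for an absolute constant $A$. At most $\|\hat B\|_1/0.3$ edges survive thresholding, while the truth has more than $kp^3$ edges. The TPR is thus at most $(A/0.3)\sqrt{\log(3p)/p}$. Choose $p$ so that this is at most $\eta$. $\square$

### D.4 Proof of Proposition 1

Parts (b) and (c) were proved in D.1 for both penalties, so only (a) remains.

Let $q$ be a power of two, and let $U$ be a $q\times q$ Hadamard matrix. Let $H$ have three layers of $q^2$ nodes, with weight matrices between layers
$$G_{13}=U\otimes I_q,\qquad G_{23}=I_q\otimes U,\qquad G_{12}=G_{13}G_{23}^\top=U\otimes U^\top .$$
All nonzero weights are $\pm1$, and there are more than $q^4$ edges. Because $B_0^3=0$, the bound $\kappa$ can be taken polynomial in $q$.

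The precision matrix of one copy has blocks
$$\Theta_{11}=(1+q+q^2)I,\qquad\Theta_{22}=(1+q)I,\qquad\Theta_{33}=I,$$
$$\Theta_{12}=0,\qquad\Theta_{13}=-G_{13},\qquad\Theta_{23}=-G_{23}.$$
List layer 3 first. The block of $L$ on layers 1 and 2 is then diagonal, and the block joining layer 3 to them has $2q^3$ nonzero entries. The remaining block satisfies
$$L_{33}L_{33}^\top=\Big(1-\frac q{1+q+q^2}-\frac q{1+q}\Big)I,$$
so it is also diagonal. Hence $\|L\|_0\le5kq^3$.

Take $\lambda_1=\lambda^*$, so that $r=O(\log q)$. By (9) and Lemma 2(ii), every global minimizer has $O(kq^3\log q)$ edges. Its TPR is therefore $O((\log q)/q)$, which is at most $\eta$ for large $q$. $\square$
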